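# A SHORT PROOF OF THE CONVERGENCE OF SPLITTING METHODS FOR THE SYMMETRIC LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang characterized the convergence of iterations based on a regular Q-splitting for a fixed symmetric linear complementarity problem. He gave one theorem for nondegenerate matrices and another for positive semi-definite matrices. We derive both from one short argument that uses only elementary linear algebra. For every symmetric matrix and every regular Q-splitting, the argument shows that the iterates converge geometrically to a solution if the associated quadratic function is bounded below on the nonnegative orthant. Convergence in this generality goes back to Luo and Tseng, whose proof uses an error bound for the solution set and a description of its connected components. We need neither, because we compare each iterate with a solution of a system of linear equations, with no sign conditions imposed.

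AMS (MOS) Subject Classifications: 90C20, 90C33

Key Words: Linear complementarity problem, regular splitting, geometric convergence, quadratic programming.

## SIGNIFICANCE AND EXPLANATION

Projected successive overrelaxation and its relatives decrease a quadratic function at each step. It follows easily that the steps tend to zero when the function is bounded below. The harder task is to show that the iterates settle down, since the solution set may be unbounded or disconnected. This note does so without studying the geometry of that set. Its contribution is a simpler proof of known results.

## 1. INTRODUCTION

In Ref. 1, Pang gave necessary and sufficient conditions for a basic iterative scheme to converge on an individual linear complementarity problem. Given $q\in R^n$ and a symmetric matrix $M\in R^{n\times n}$, the problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad g(x):=q+Mx\ge 0,\qquad x^Tg(x)=0 .$$

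A splitting $M=B+C$ is called *regular* if $d^T(B-C)d>0$ for all $d\neq0$. It is a *Q-splitting* if LCP$(p,B)$ is solvable for every $p$. Neither $B$ nor $C$ has to be symmetric.

Fix a diagonal matrix $E$ with $0\le E_{ii}<1$. Let $A(x)$ be the set of vectors $y$ such that

$$w:=q+Cx+By\ge0,\qquad y\ge Ex,\qquad w^T(y-Ex)=0. \tag{1}$$

This is an LCP with matrix $B$ in the unknown $y-Ex$, so $A(x)$ is nonempty for a Q-splitting. By an *iteration sequence* we mean any sequence $\{x^k\}$ with $x^0\ge0$ and $x^{k+1}\in A(x^k)$ for all $k$. All its terms are nonnegative.

The two main results of Ref. 1, Theorems 2.1 and 3.1 there, concern regular Q-splittings and the function

$$f(x)=q^Tx+\tfrac12x^TMx .$$

The first assumes that $M$ is nondegenerate, that is, all its principal minors are nonzero. It shows that all iteration sequences converge to solutions exactly when $f$ is bounded below for $x\ge0$. The second is an analogue for positive semi-definite $M$, in which only $\{Mx^k\}$ is shown to converge. Both build on work of Mangasarian (Ref. 2) and Pang (Ref. 3).

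Convergence of the iterates themselves in the semi-definite case was later proved by Luo and Tseng (Ref. 4) and by De Pierro and Iusem (Ref. 5). Luo and Tseng (Ref. 6) obtained geometric convergence for arbitrary symmetric $M$ when $f$ is bounded below on the feasible set. Refs. 7 and 8 contain related results.

The closest predecessor of our proof is Ref. 6, and we take its overall plan: bound $f(x^k)-\lim_j f(x^j)$ by a multiple of the decrease in one step. There, the bound comes from comparing $x^k$ with a nearest solution of the problem, which requires an error bound for the solution set. The observation made here is that the comparison point need not be a solution, or even nonnegative. It only has to satisfy $n$ linear equations, so an orthogonal projection onto an affine subspace supplies it.

Theorems 2.1 and 3.1 below contain the theorems of Ref. 1 with the same numbers, and we keep Pang's letters for the statements. No result from the references is used in the proofs.

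Norms are Euclidean. The symbol $O(t_k)$ denotes a scalar or vector whose norm is at most a constant times $t_k$ for all large $k$. We use repeatedly the identity

$$f(x)-f(z)=\tfrac12(x-z)^T\big(g(x)+g(z)\big), \tag{2}$$

which holds for all $x,z\in R^n$ because $M$ is symmetric.

## 2. THE GENERAL SYMMETRIC CASE

For $\alpha\subseteq\{1,\dots,n\}$, define an affine map $r_\alpha:R^n\to R^n$ and its zero set by

$$r_\alpha(z)_i=\begin{cases}z_i,& i\in\alpha,\\ g_i(z),& i\notin\alpha,\end{cases}\qquad\qquad S_\alpha=\{z\in R^n: r_\alpha(z)=0\}.$$

A solution $x$ of LCP$(q,M)$ lies in $S_\alpha$ for $\alpha=\{i:x_i=0\}$. Let $V$ be the set of values of $f$ on the union of all the $S_\alpha$. Two short lemmas precede the theorem.

**Lemma 2.1.** Let $M$ be symmetric.

(i) The set $V$ is finite.

(ii) There are $\varepsilon,\kappa>0$ with the following property for all $\alpha$ and $x$: if $\|r_\alpha(x)\|<\varepsilon$, then some $z\in S_\alpha$ satisfies $\|x-z\|\le\kappa\|r_\alpha(x)\|$.

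*Proof.* There are finitely many index sets, so it suffices to treat one $\alpha$.

(i) If $z,z'\in S_\alpha$, then $z-z'$ vanishes on $\alpha$ and $g(z)+g(z')$ vanishes off $\alpha$. Hence $f(z)=f(z')$ by (2).

(ii) If $S_\alpha$ is empty, the range of $r_\alpha$ is an affine subspace missing the origin, and we let $\varepsilon$ be its distance from the origin. Otherwise, let $z$ be the orthogonal projection of $x$ onto $S_\alpha$, and let $L$ be the linear part of $r_\alpha$. Then $r_\alpha(x)=L(x-z)$ and $x-z\in(\ker L)^\perp$. The bound follows because $L$ is injective on $(\ker L)^\perp$. ∎

The second lemma is the usual descent estimate (cf. Refs. 2 and 3, and Lemma 2.1 of Ref. 1), with the nonnegative term $w^Tx$ retained.

**Lemma 2.2.** Let $(B,C)$ be a regular splitting of the symmetric matrix $M$, and let $E$ be diagonal with $0\le E_{ii}<1$. There is $c>0$ such that, whenever $x\ge0$ and $y,w$ satisfy (1),

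$$f(x)-f(y)\ \ge\ c\,\big(w^Tx+\|y-x\|^2\big)\ \ge\ 0. \tag{3}$$

*Proof.* With $d=y-x$, the definition of $w$ gives

$$g(x)=w-Bd,\qquad g(y)=w+Cd. \tag{4}$$

Substituting in (2) and using $w^Ty=w^TEx$, we obtain

$$f(x)-f(y)=w^T(I-E)x+\tfrac12d^T(B-C)d .$$

Now (3) follows from $w,x\ge0$, $E_{ii}<1$ and regularity. ∎

**Theorem 2.1.** Let $M$ be any symmetric matrix, $q$ any vector, $(B,C)$ a regular Q-splitting of $M$, and $E$ a diagonal matrix with $0\le E_{ii}<1$. The following are equivalent.

(A) Every iteration sequence is bounded, and all its accumulation points solve LCP$(q,M)$.

(B) The function $f$ is bounded below on $\{x: x\ge0\}$.

(C) Every iteration sequence converges to a solution of LCP$(q,M)$.

When they hold, each iteration sequence and its limit $\hat x$ satisfy $\|x^k-\hat x\|=O(\theta^k)$ for some $\theta\in(0,1)$.

*Proof.* (A) ⇒ (B). Any $x^0\ge0$ starts an iteration sequence. By (A), this sequence accumulates at a solution $\hat x$. By (3) and Lemma 2.1(i), $f(x^0)\ge f(\hat x)\ge\min V$.

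(B) ⇒ (C). Given an iteration sequence, put

$$d^k=x^{k+1}-x^k,\qquad w^k=q+Cx^k+Bx^{k+1},\qquad \delta_k=f(x^k)-f(x^{k+1}).$$

By (B) and (3), $f(x^k)$ decreases to a finite limit $f^*$. Hence $\delta_k\to0$, and (3) gives $d^k\to0$ and $(w^k)^Tx^k\to0$.

Let $\alpha_k=\{i:w_i^k>0\}$. For $i\in\alpha_k$, (1) forces $x_i^{k+1}=E_{ii}x_i^k$. For $i\notin\alpha_k$, we have $w^k_i=0$. Together with (4), these facts give

$$x_i^k=-\frac{d_i^k}{1-E_{ii}}\quad(i\in\alpha_k),\qquad\qquad g_i(x^k)=-(Bd^k)_i\quad(i\notin\alpha_k).$$

Thus $r_{\alpha_k}(x^k)=O(\|d^k\|)$. By Lemma 2.1(ii), for all large $k$ there is $z^k\in S_{\alpha_k}$ with $x^k-z^k=O(\|d^k\|)$.

By (4), both $g(x^k)$ and $g(z^k)=g(x^k)+M(z^k-x^k)$ equal $w^k+O(\|d^k\|)$. Also $(w^k)^Tz^k=0$, since $z^k$ vanishes on $\alpha_k$ and $w^k$ vanishes off $\alpha_k$. Therefore (2) and (3) yield

$$f(x^k)-f(z^k)=(w^k)^Tx^k+O(\|d^k\|^2)=O(\delta_k). \tag{5}$$

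In particular, $f(z^k)\to f^*$. These values lie in the finite set $V$, so $f(z^k)=f^*$ for all large $k$.

Put $e_k=f(x^k)-f^*\ge0$. By (5), there is $K>1$ such that, for all large $k$,

$$e_k\le K(e_k-e_{k+1}),\qquad\text{that is,}\qquad e_{k+1}\le\theta^2e_k,\quad\text{where }\theta=\sqrt{1-1/K}.$$

Since $c\|d^k\|^2\le\delta_k\le e_k$, we get $d^k=O(\theta^k)$. Hence $x^k$ converges to some $\hat x\ge0$, and $x^k-\hat x=O(\theta^k)$. Finally, $w^k\to g(\hat x)$, so $g(\hat x)\ge0$ and $\hat x^Tg(\hat x)=\lim\,(w^k)^Tx^k=0$. Thus $\hat x$ is a solution.

(C) ⇒ (A). A convergent sequence is bounded, and its limit is its only accumulation point. ∎

For nondegenerate $M$, this equivalence is Theorem 2.1 of Ref. 1. The proof there establishes boundedness by contradiction. It also uses an accumulation point argument from Ref. 3, Murty's theorem on the number of solutions, and Ostrowski's theorem on sequences with vanishing steps. None of these is needed above.

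The argument of Luo and Tseng rests on two preliminary results. (Section 4 of Ref. 9 states them and writes the argument out for a related algorithm.)

1. The distance to the solution set is at most a multiple of the projection residual whenever that residual is small (Ref. 6, Theorem 2.3). This bound belongs to the perturbation theory of linear inequalities developed by Hoffman and Robinson (Refs. 10 and 11).
2. The connected components of the solution set lie at positive distances from one another, and $f$ is constant on each (Ref. 6, Lemma 3.1). This is used to confine the nearest solutions to a single component.

Here the first result is replaced by Lemma 2.1(ii), which concerns only linear equations. Of the second, only the constancy of $f$ remains, in the form of the two-line Lemma 2.1(i). The single estimate (5) then identifies the limiting value and gives the rate. Ref. 6 also covers general polyhedral constraints, which we do not consider.

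*Remark.* The points $z^k$ can be infeasible for every $k$. Take $q=0$, $E=0$,

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}3&0\\0&6\end{pmatrix},\qquad C=M-B .$$

This is a regular Q-splitting, and $x^k=2^{-k}(2,1)^T$ is an iteration sequence with $w^k=0$. The projection of $x^k$ onto $S_\emptyset=\{z:z_1+z_2=0\}$ is $z^k=2^{-k-1}(1,-1)^T$.

## 3. THE POSITIVE SEMI-DEFINITE CASE

Pang's second characterization requires no further convergence analysis.

**Theorem 3.1.** Under the hypotheses of Theorem 2.1, suppose also that $M$ is positive semi-definite. Then each $x^0\ge0$ starts exactly one iteration sequence. Moreover, each of the following is equivalent to (B), and hence to (A) and (C).

(D) For every iteration sequence, there is a solution $\hat x$ of LCP$(q,M)$ such that $Mx^k\to M\hat x$.

(E) LCP$(q,M)$ is solvable.

In Ref. 1, the implication (B) ⇒ (D) takes four further lemmas and an analysis of possibly unbounded subsequences. Theorem 2.1 has already excluded such subsequences.

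*Proof.* The matrix $2B=M+(B-C)$ is positive definite. If $(y,w)$ and $(y',w')$ both satisfy (1) for the same $x$, then

$$(y-y')^TB(y-y')=(y-y')^T(w-w')=-(y-Ex)^Tw'-(y'-Ex)^Tw\le0 .$$

Hence $y=y'$, which proves uniqueness.

Theorem 2.1 gives (B) ⇒ (C), and (C) ⇒ (D) ⇒ (E) is immediate. For (E) ⇒ (B), let $\hat x$ be a solution. Since $\hat x^Tg(\hat x)=0$, every $x\ge0$ satisfies

$$f(x)-f(\hat x)=x^Tg(\hat x)+\tfrac12(x-\hat x)^TM(x-\hat x)\ge0 .\qquad∎$$
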